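\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

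\title{\textbf{\textsc{The Conditional Law of the Whole Volatility Path in Gaussian-Driven Models without Leverage}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of optimal kernel estimation describes the error made in estimating spot volatility at a fixed time. We study, in total variation, the conditional law of the entire volatility path given $n$ equally spaced prices on $[0,1]$. The variance is a known smooth increasing function of a Gaussian process with known law, and there is no leverage, no jumps and no microstructure noise. When the log-variance is $\nu$ times a fractional Brownian motion with Hurst index $H$, the distance from its conditional law to the nearest Gaussian measure tends to $0$ if $H>1/2$, to $2\Phi(\nu/(12\sqrt2))-1$ if $H=1/2$, and to $1$ if $H<1/2$. At the threshold we also find the limit for positive diffusion volatilities with a smooth positive diffusion coefficient, written in the coordinate in which that coefficient equals one. We then show that the failure of the Gaussian approximation can be repaired at bounded cost. For every $H\in(0,1)$ and every $N$, a number of kernel smoothings that does not depend on $n$ produces a random path whose law is, with probability tending to one, within $n^{-N}$ of the exact conditional law. In the discrete-time log-normal fractional model this takes $O(n\log^2n)$ operations.
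\end{abstract}

\section{Introduction}

Many questions about volatility concern its path: how high it went during the day, how long it stayed above a level, which band contains it at all times. In a stochastic volatility model, everything that the prices say about such questions is contained in the conditional law of the volatility path given the observed prices. In this work we study when this law is asymptotically Gaussian, and we show how to sample from it whether it is or not.

Our starting point is the paper of Figueroa-L\'opez and Li \cite{FL}. They assume that the increments of the variance over a lag $u$ have second moment of order $u^\gamma$. This covers Brownian volatility ($\gamma=1$) and smooth functions of a fractional Brownian motion (fBM) with Hurst index $H=\gamma/2>1/2$. In the absence of leverage, they find the optimal bandwidth, which is of order $n^{-1/(1+\gamma)}$, and prove central limit theorems at a fixed time. For $\gamma=1$ they show that the exponential kernel is optimal and that it gives estimates at all grid points in $O(n)$ operations. Related optimality results for ARCH filters and smoothers are due to Nelson and Foster \cite{NF} and Nelson \cite{N}. Leverage and noise are treated in \cite{FW}. The rough range $\gamma<1$ is advocated in \cite{GJR}, and inference on $H$ in that range is developed in \cite{CHLRS}. Approximations of the estimation error that are uniform in time are given in \cite{FanWang,JLL} for undersmoothed estimators. These results do not describe the conditional law of the path.

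That law is central to the likelihood-based analysis of stochastic volatility, where it is commonly replaced by a Gaussian law, either as a final answer or as a proposal for importance sampling \cite{SP,DK,RZ}. The quality of the replacement is usually judged by numerical diagnostics \cite{KSC}. There is also a general theory of the Laplace approximation in a growing dimension $p$. Spokoiny \cite{Sp} obtains total variation bounds when $p^3\ll n$, with $p$ an effective dimension. Katsevich \cite{Ka} obtains upper and lower bounds which identify $p^2\ll n$ as the right condition, a scale that already appears in Portnoy \cite{Po}. In our problem $p$ is the number $n^{1/(1+\gamma)}$ of optimal windows. Hence Brownian volatility lies exactly at $p^2\asymp n$, and rough volatility lies beyond it. The two cases of most interest in finance are the ones this condition leaves out.

Our first result, Theorem \ref{thm:main}, settles both. Let the variance be $f(Z_t)$, with $f$ smooth and increasing and $Z$ Gaussian. Let $d_n$ be the total variation distance from the conditional law of $Z$ to the set of \emph{all} Gaussian measures. For $\gamma>1$ we have $d_n\to0$, which is what the general theory suggests and is the easy part. If $Z$ is a Brownian motion, then
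\[
d_n\longrightarrow 2\Phi(s/2)-1,\qquad s^2=\frac1{72}\int_0^1\Big(3\frac{f''}{f'}-4\frac{f'}{f}\Big)^2(Z_t)\,dt .
\]
If $Z$ is an fBM or a fractional Ornstein--Uhlenbeck process with $H<1/2$, then $d_n\to1$ unless the integrand vanishes along the whole path. In that case no choice of mean and covariance gives a Gaussian law that overlaps the true one. The Brownian formula extends to diffusion models such as Heston's under the Feller condition (Corollary \ref{cor:diff}).

Our second result, Theorem \ref{thm:sim}, carries the fast computation in \cite{FL} over from a point estimate to the whole conditional law. For every $\gamma\in(0,2]$ and every $N$, a bounded number of linear smoothings and pointwise transformations yields a sample from that law up to an error $n^{-N}$ in total variation. This holds although, for small $\gamma$, the effective dimension is close to $n$. The construction uses the Hamiltonian flow on path space of Beskos et al.\ \cite{BPSS}, which was applied to fractional volatility in \cite{BDK}. It solves the flow by collocation and Picard iteration, as do Lee, Song and Vempala \cite{LSV}, who obtain Wasserstein guarantees with polylogarithmically many gradient evaluations for a class of log-concave laws. The new point is that the flow stays extremely close to a fixed finite-dimensional space of curves, so that the number of evaluations need not grow at all.

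Both results rest on one observation. A kernel estimator confines the conditional law to a thin tube, and in that tube the Hessian of its log-density is constant up to a polynomially small relative error. The scope of the results is limited in three ways. The model is known. As in \cite{FL}, there is no leverage, no jumps and no noise. Finally, the statements are asymptotic, and the number of smoothings in our proof is large when $\gamma$ is small.

Section \ref{sec:frame} gives the framework and the preliminary estimates. Section \ref{sec:gauss} treats the Gaussian approximation and Section \ref{sec:sim} the simulation algorithm. The preliminary results are proved in the Appendix.

\section{Framework and Assumptions}\label{sec:frame}

\subsection{Framework and Estimators}

The log price is
\[
X_t=\int_0^t\sigma_u\,dB_u,\qquad \sigma_t^2=f(Z_t),\qquad 0\le t\le1,
\]
where $B$ is a Brownian motion independent of $Z$. It is observed at the times $t_i=i/n$. Let $E=C[0,1]$, with the supremum norm $\|\cdot\|$. Let $m_i$ be the uniform probability measure on $J_i=[t_{i-1},t_i]$, and write $m_i(\varphi)=\int\varphi\,dm_i$. Then
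\begin{equation}\label{eq:obs}
Y_i:=n(X_{t_i}-X_{t_{i-1}})^2=A_i(Z)\,\zeta_i^2,\qquad A_i(z):=m_i(f(z)),
\end{equation}
with $\zeta_1,\dots,\zeta_n$ independent standard normal variables that are independent of $Z$. If $m_i$ is instead the unit mass at $t_{i-1}$, then \eqref{eq:obs} is the usual discrete-time stochastic volatility model, which we call the \emph{discrete model}. Except in Section \ref{sec:diff}, our statements and proofs apply to both models.

Let $P_Z$ be the law of $Z$. The conditional law of $Z$ given the observations is
\[
\Pi_n(dz)\propto e^{-L(z)}P_Z(dz),\qquad L=\sum_{i=1}^n\ell_i,\qquad \ell_i(z)=\frac12\Big(\log A_i(z)+\frac{Y_i}{A_i(z)}\Big).
\]
With $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, we set
\[
d_n:=\inf\{\TV(\Pi_n,G):\ G\text{ is a Gaussian measure on }E\}.
\]
The measure $G$ may thus depend on the data in any way. Two functions of the link $f$ will be important:
\[
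q=\frac{f'^2}{2f^2},\qquad b=3\frac{f''}{f'}-4\frac{f'}{f}.
\]
The second and third derivatives of $x\mapsto\frac12(\log f(x)+f(y)/f(x))$ at $x=y$ are $q(y)$ and $q(y)b(y)$. For the log-normal link $f(x)=ce^{\nu x}$ we have $q=\nu^2/2$ and $b=-\nu$.

For the index $\gamma$ of Assumption \ref{as:upper} below, put
\[
h=n^{-1/(1+\gamma)},\qquad \eps=h^{\gamma/2}=(nh)^{-1/2},\qquad \rho_0=\eps\log n,\qquad \rho=\eps\log^2n .
\]
Note that $n\eps^4=h^{\gamma-1}$. Let $K\ge0$ be a bounded kernel that vanishes outside $[-1,1]$ and is bounded away from zero near $0$. Our pilot estimates are
\[
\hat\sigma_i^2=\frac{\sum_jK((t_j-t_i)/h)\,Y_j}{\sum_jK((t_j-t_i)/h)},\qquad \tilde z_i=f^{-1}(\hat\sigma^2_i),\qquad q_i=q(\tilde z_i),
\]
with $\tilde z_i=0$ if $\hat\sigma_i^2$ is outside the range of $f$. The tube of radius $r$ around them is the convex set
\[
\cB(r)=\Big\{z\in E:\ \max_i\sup_{t\in J_i}|z_t-\tilde z_i|\le r\Big\}.
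\]

\subsection{Assumptions on the Volatility Process}

\begin{assumption}\label{as:basic}
$f\in C^\infty(\R)$, $f>0$ and $f'>0$. The process $Z$ is centered Gaussian, has continuous paths, and is independent of $B$.
\end{assumption}

Let $(\Hs,|\cdot|_0)$ be the Cameron--Martin space of $Z$. We refer to \cite{Bo} for Gaussian measures.

\begin{assumption}\label{as:upper}
For some $\gamma\in(0,2]$ and $c_0<\infty$, and for all $t,u\in[0,1]$ and $\varphi\in\Hs$,
\[
\E(Z_t-Z_u)^2\le c_0|t-u|^\gamma,\qquad \int_0^{1-u}(\varphi_{x+u}-\varphi_x)^2\,dx\le c_0\,u\,|\varphi|_0^2 .
\]
\end{assumption}

The first inequality is the upper bound in the scaling assumption of \cite{FL}. It is equivalent to $|\varphi_t-\varphi_u|^2\le c_0|t-u|^\gamma|\varphi|_0^2$, so it implies the second when $\gamma\ge1$. The next assumption says that $Z$ really is as rough as $\gamma$ indicates. It is used only for the negative result when $\gamma<1$. We write $\mathcal F$ for the Fourier transform.

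\begin{assumption}\label{as:lower}
Every $\varphi\in C_c^\infty(0,1)$ belongs to $\Hs$, and $|\varphi|_0^2\le c_0\int(1+|\omega|)^{1+\gamma}|\mathcal F\varphi(\omega)|^2d\omega$.
\end{assumption}

\begin{example}\label{ex:fbm}
The fBM and the stationary fractional Ornstein--Uhlenbeck process satisfy Assumption \ref{as:upper} with $\gamma=2H$, and also Assumption \ref{as:lower} if $H<1/2$. Indeed, their spectral densities $\varsigma(\omega)$ are $c|\omega|^{-1-\gamma}$ and $c|\omega|^{1-\gamma}/(\lambda^2+\omega^2)$. Both are at most $c|\omega|^{-1-\gamma}$, which gives the first inequality. Each $\varphi\in\Hs$ has increments
\[
\varphi_{x+u}-\varphi_x=\int e^{ix\omega}(e^{iu\omega}-1)\sqrt{\varsigma(\omega)}\,k(\omega)\,d\omega,\qquad \|k\|_{L^2}=|\varphi|_0 .
\]
For $\gamma<1$, Plancherel's identity gives the second inequality, even with $u^{1+\gamma}$ in place of $u$. Conversely, $|\varphi|_0^2\le C\int|\mathcal F\varphi|^2/\varsigma$ for $\varphi\in C_c^\infty(0,1)$. This yields Assumption \ref{as:lower}, since $1/\varsigma$ is integrable near $0$ and $|\mathcal F\varphi|\le\|\varphi\|_{L^2}$.
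\end{example}

\subsection{Preliminary Results}

Assumptions \ref{as:basic} and \ref{as:upper} are in force from now on. It suffices to prove our limit theorems on the event $\{\|Z\|\le R\}$, for an arbitrary fixed $R$. The constants $c,C>0$ may depend on $R$ but not on $n$, and $n$ is always large. We write $x\prec y$ if $x\le(\log n)^Cy$, with an exponent that does not depend on $R$. A quantity is \emph{negligible} if it is $O(n^{-N})$ for every $N$.

By the chain rule, for $\|z\|\le R+2$ the derivative $D^k\ell_i(z)$ is integration against a signed measure on $J_i^k$. Each marginal of the variation of this measure is at most $C_k(1+Y_i)m_i$. H\"older's inequality then gives
\begin{equation}\label{eq:der}
|D^k\ell_i(z)[\varphi_1,\dots,\varphi_k]|\le C_k(1+Y_i)\prod_{j=1}^k\|\varphi_j\|_{L^{p_j}(m_i)}\qquad\text{whenever }\sum_j\frac1{p_j}=1 .
\end{equation}
Let $\bar\ell_i$ be $\ell_i$ with $Y_i$ replaced by $A_i(Z)$. Then
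\begin{equation}\label{eq:split}
\ell_i(z)-\bar\ell_i(z)=(\zeta_i^2-1)\frac{A_i(Z)}{2A_i(z)},\qquad \max_i\big|D^3\bar\ell_i(Z)[1,1,1]-(qb)(Z_{t_i})\big|\to0,
\end{equation}
where the limit follows from the uniform continuity of $Z$.

We now modify $L$ outside the tube. Let $\ell_i^{(2)}$ be the Taylor polynomial of degree two of $\ell_i$ at the constant function $\tilde z_i$. Fix $\chi\in C_c^\infty(\R)$ with $|\chi|\le2$ and $\chi(x)=x$ on $[-1,1]$, and put
\[
\cR(z)=\sum_i\big(\ell_i-\ell_i^{(2)}\big)\Big(\tilde z_i+\rho\,\chi\Big(\frac{z-\tilde z_i}{\rho}\Big)\Big),\qquad \tilde L=\sum_i\ell_i^{(2)}+\cR .
\]
Thus $\tilde L=L$ on $\cB(\rho)$. Define a centered Gaussian measure $\Gamma$, a potential $W$ and a modified conditional law $\tilde\Pi$ by
\begin{equation}\label{eq:W}
\Gamma(dz)\propto e^{-\frac12\sum_iq_im_i(z)^2}P_Z(dz),\qquad W(z)=\tilde L(z)-\frac12\sum_iq_im_i(z)^2,\qquad \tilde\Pi\propto e^{-W}\Gamma .
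\end{equation}
The Cameron--Martin space of $\Gamma$ is $\Hs$ with the norm
\[
|\varphi|^2=|\varphi|_0^2+\sum_iq_im_i(\varphi)^2 .
\]
Gradients $\nabla$ and Lipschitz constants are taken along $\Hs$ and refer to this norm. For $\varphi\in\Hs$, we write $\partial_\varphi$ for the directional derivative and $\hat\varphi$ for the Wiener integral under $\Gamma$. We choose a version of $\hat\varphi$ that is linear on a Borel subspace of full measure and zero elsewhere.

The following lemma collects standard facts.

\begin{lemma}\label{lem:lc}
Let $W_1$ be a continuous polynomial of degree at most two on $E$, and let $W-W_1$ be bounded with bounded derivatives of all orders. Suppose that the Hessians of $W$ and $W_1$ have norm at most $1/4$ on $\Hs$. Then $\tilde\Pi\propto e^{-W}\Gamma$ is well defined and has the following properties.
\begin{enumerate}
\item[(a)] $\Var_{\tilde\Pi}F\le2\E_{\tilde\Pi}|\nabla F|^2$ and $\KL(P\,|\,\tilde\Pi)\le\E_P|\nabla\log(dP/d\tilde\Pi)|^2$. A $1$-Lipschitz function is sub-Gaussian about its mean, with an absolute constant. For closed $A$,
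\[
\tilde\Pi\big(A+\{|\varphi|\le2\}\big)\ge\Phi\big(\Phi^{-1}(\tilde\Pi(A))+1\big).
\]
\item[(b)] $\E_{\tilde\Pi}[(\hat\varphi+\partial_\varphi W)F]=\E_{\tilde\Pi}\partial_\varphi F$ for smooth $F$ such that $F$ and $\partial_\varphi F$ have all moments. In particular, the mean of $\tilde\Pi$ is $-\E_{\tilde\Pi}\nabla W\in\Hs$.
\item[(c)] Let $x\sim\tilde\Pi$ and $\xi\sim\Gamma$ be independent. The equation
\begin{equation}\label{eq:flow}
z(\theta)=x\cos\theta+\xi\sin\theta-\int_0^\theta\sin(\theta-u)\,\nabla W(z(u))\,du,\qquad 0\le\theta\le\pi/2,
\end{equation}
has a unique continuous solution, and $z(\theta)\sim\tilde\Pi$ for every $\theta$.
\end{enumerate}
\end{lemma}

The next proposition is the basic estimate of the paper. It shows in particular that Lemma \ref{lem:lc} applies to \eqref{eq:W}, with $W_1=W-\cR$.

\begin{proposition}\label{prop:key}
There are events $\Omega_n\subset\{\|Z\|\le R\}$ with $\Pb(\{\|Z\|\le R\}\setminus\Omega_n)\to0$, and numbers $\delta\prec\eps$, such that the following hold on $\Omega_n$ for all $z\in E$ and $\varphi\in\Hs$.
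\begin{enumerate}
\item[(a)] $Z\in\cB(\rho_0)$, $\max_iY_i\prec1$ and $\sum_i(1+Y_i)^2\le Cn$.
\item[(b)] $\sum_im_i(\varphi^2)\le C|\varphi|^2$ and $\|\varphi\|\le C\eps|\varphi|$.
\item[(c)] The Hessians $D^2W(z)$ and $D^2\cR(z)$ have norm at most $\delta$ on $\Hs$. Moreover, $|\nabla\cR(z)|\prec\sqrt n\,\eps^2$ and $|\nabla W(z)|\le n(1+\|z\|)$, and $D^3W(z)$ has norm $\prec n$ as a trilinear form on $E$.
\item[(d)] $\tilde\Pi(\cB(\rho_0)^c)$ and $\TV(\tilde\Pi,\Pi_n)$ are negligible. Each moment of $\|z\|$ under $\tilde\Pi$ is bounded, and the mean of $\tilde\Pi$ lies in $\cB(2\rho_0)$.
\end{enumerate}
\end{proposition}

We record a consequence for low-order moments. Let $|\varphi|\le C$, and put $y=\hat\varphi-\E_{\tilde\Pi}\hat\varphi$ and $w=\partial_\varphi W-\E_{\tilde\Pi}\partial_\varphi W$. Lemma \ref{lem:lc}(b) gives $\E_{\tilde\Pi}[(y+w)F]=\E_{\tilde\Pi}\partial_\varphi F$. Taking $F=y$, $y^2$, $wy$ and $\partial_\varphi w$ in turn, we get, under $\tilde\Pi$,
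\begin{gather*}
\E y^2+\E wy=|\varphi|^2,\qquad \E y^3+\E wy^2=0,\\
\E wy^2+\E w^2y=\E\, y\,\partial_\varphi w,\qquad \E\, y\,\partial_\varphi w+\E\, w\,\partial_\varphi w=\E\,\partial_\varphi^2w .
\end{gather*}
The variables $y$ and $w$ are centered, with Lipschitz constants $|\varphi|$ and $\delta|\varphi|$. Therefore
\begin{equation}\label{eq:mom}
\E_{\tilde\Pi}y^2=|\varphi|^2(1+O(\delta)),\qquad \E_{\tilde\Pi}y^3=-\E_{\tilde\Pi}D^3W[\varphi,\varphi,\varphi]+O(\delta^2).
\end{equation}

\section{Gaussian Approximation of the Conditional Law}\label{sec:gauss}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:basic} and \ref{as:upper} hold.
\begin{enumerate}
\item[(i)] If $\gamma>1$, then $d_n\to0$ in probability. More precisely, with probability tending to one, the Gaussian measure $\Gamma_1\propto\exp(-\sum_i\ell_i^{(2)})P_Z$ is well defined and $\TV(\Pi_n,\Gamma_1)\prec h^{(\gamma-1)/2}$.
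\item[(ii)] Let $Z-Z_0$ be a standard Brownian motion independent of $Z_0$, which may be zero. Then, in probability,
\[
d_n\longrightarrow2\Phi(s/2)-1,\qquad s^2=\frac1{72}\int_0^1b(Z_t)^2\,dt .
\]
\item[(iii)] If $\gamma<1$ and Assumption \ref{as:lower} holds, then $d_n\to1$ in probability on the event that $b(Z_t)\ne0$ for some $t$.
\end{enumerate}
\end{theorem}

For the log-normal link, $b=-\nu$. Together with Example \ref{ex:fbm}, this gives the three limits in the abstract.

\begin{remark}
In the discrete model, $d_n$ is unchanged if the path is replaced by the vector $(Z_{t_0},\dots,Z_{t_{n-1}})$. Indeed, given that vector, the path has the same Gaussian conditional law under $\Pi_n$ as under $P_Z$. Part (iii) says that the importance weight of any Gaussian proposal tends to zero in probability. In case (ii), the proof produces an asymptotically closest Gaussian proposal, whose log-weight has the limit law $N(-s^2/2,s^2)$.
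\end{remark}

In the proofs we work on $\Omega_n$. By Proposition \ref{prop:key}(d), we may replace $\Pi_n$ by $\tilde\Pi$.

\subsection{Long-Memory Case}

We have $\Gamma_1\propto e^{-(W-\cR)}\Gamma$ and $\tilde\Pi\propto e^{-\cR}\Gamma_1$. Lemma \ref{lem:lc}(a), applied to $\Gamma_1$, gives
\[
\KL(\tilde\Pi\,|\,\Gamma_1)\le\sup|\nabla\cR|^2\prec n\eps^4=h^{\gamma-1}.
\]
Pinsker's inequality proves Theorem \ref{thm:main}(i). \qed

\subsection{Brownian Motion Case}\label{sec:bm}

Here $\gamma=1$ and $\eps=n^{-1/4}$. For a symmetric trilinear form $T$ on a Hilbert space, let $\|T\|_{\HS}$ be its Hilbert--Schmidt norm, and let $\|T\|_\flat$ be the supremum of $\|T[v,\cdot,\cdot]\|_{\HS}$ over unit vectors $v$. We write $I_k$ for the multiple Wiener integral of order $k$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:chaos}
Let $S_n=I_3(T_n)/6$, where $\|T_n\|^2_{\HS}\to6s^2$ and $\|T_n\|_\flat\to0$. Then $S_n\to N(0,s^2)$ in law. If $s>0$, then for every real $x$,
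\[
\sup_Q\big|\Pb(S_n<x,\ Q>0)-\Pb(S_n<x)\,\Pb(Q>0)\big|\to0,
\]
where $Q$ ranges over the sum of the Wiener chaoses of orders $0$, $1$ and $2$.
\end{lemma}

Let $\bar z\in\Hs\cap\cB(2\rho_0)$ be the mean of $\tilde\Pi$. Let $\Gamma_*$ be the Gaussian measure with mean $\bar z$ and Cameron--Martin norm
\[
|\varphi|_*^2=|\varphi|_0^2+D^2L(\bar z)[\varphi,\varphi]=|\varphi|^2(1+O(\delta)).
\]
Put $T=D^3L(\bar z)$. In this subsection, gradients and tensor norms refer to $|\cdot|_*$.

\subsubsection*{Step 1. The size of the cubic term}

We show that, in probability,
\begin{equation}\label{eq:T}
\|T\|_{\HS}^2\to6s^2,\qquad \|T\|_\flat\to0 .
\end{equation}
For $t\in J_i$ we have $|\varphi_t-m_i(\varphi)|^2\le n^{-1}\int_{J_i}\varphi'^2$, and $q_i-q(Z_t)\to0$ uniformly. Hence the ratio of $|\varphi|_*^2$ to
\[
|\varphi|_Z^2:=|\varphi|_0^2+n\int_0^1q(Z_t)\varphi_t^2\,dt
\]
tends to one uniformly in $\varphi$, and it suffices to prove \eqref{eq:T} for $|\cdot|_Z$.

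The reproducing kernel $G_n$ of this norm is the Green function of $-d^2/dt^2+nq(Z_t)$, with a Neumann condition at $1$ and a Dirichlet or Robin condition at $0$. By the maximum principle, it is dominated by the Neumann Green function for the constant potential $n\min_tq(Z_t)$. Thus
\begin{equation}\label{eq:green1}
0\le G_n(u,v)\le Cn^{-1/2}e^{-c\sqrt n|u-v|}.
\end{equation}
Let $u_n\to t\in(0,1)$. The function $y(x)=\sqrt n\,G_n(u_n,u_n+x/\sqrt n)$ is bounded by $Ce^{-c|x|}$, and $-y''+q(Z_{u_n+x/\sqrt n})\,y$ is the unit mass at $0$. The limiting equation has a unique bounded solution. So, by the Arzel\`a--Ascoli theorem,
\begin{equation}\label{eq:green2}
\sqrt n\,G_n(u_n,u_n+x/\sqrt n)\to\frac{e^{-\sqrt{q(Z_t)}\,|x|}}{2\sqrt{q(Z_t)}}\qquad\text{locally uniformly in }x .
\end{equation}

Write $T=T'+T''$, where $T''=\sum_iD^3(\ell_i-\bar\ell_i)(Z)$. Given $Z$, the terms of $T''$ are independent and centered by \eqref{eq:split}. By \eqref{eq:green1}, $\E[\|T''\|^2_{\HS}\,|\,Z]\le Cn\cdot n^{-3/2}\to0$.

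Next, $T'=\sum_i\tau_i$ with $\tau_i=D^3\bar\ell_i(Z)+D^3\ell_i(\bar z)-D^3\ell_i(Z)$. Since $\|\bar z-Z\|\le3\rho_0$, the $\tau_i$ are signed measures on $J_i^3$ with bounded variation, and their total masses are $(qb)(Z_{t_i})+o(1)$ uniformly in $i$. Dominated convergence, with \eqref{eq:green1} and \eqref{eq:green2}, gives
\begin{align*}
\|T'\|_{\HS}^2&=\sum_{i,j}\iint\prod_{k=1}^3G_n(u_k,v_k)\,\tau_i(du)\,\tau_j(dv)\\
&\longrightarrow\int_0^1(qb)^2(Z_t)\int_\R\frac{e^{-3\sqrt{q(Z_t)}|x|}}{8\,q(Z_t)^{3/2}}\,dx\,dt=\frac1{12}\int_0^1b(Z_t)^2dt=6s^2 .
\end{align*}
Finally, let $|\varphi|_Z\le1$ and $a_i=\sup_{J_i}|\varphi|$. Then $\sum_ia_i^2\le C$, and
\[
\|T'[\varphi,\cdot,\cdot]\|_{\HS}^2\le\frac Cn\sum_{i,j}a_ia_je^{-c|i-j|/\sqrt n}\le Cn^{-1/2}.
\]
This proves \eqref{eq:T}. By passing to subsequences, we may now fix an outcome for which \eqref{eq:T} holds and which lies in $\Omega_n$ for all large $n$. In particular, $s$ is now a number.

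\subsubsection*{Step 2. The likelihood ratio is asymptotically log-normal}

Put $e=z-\bar z$. Let $S=I_3(T)/6$ be the component of $T[e,e,e]/6$ in the third chaos of $\Gamma_*$. The difference between the two is linear in $e$, and
\[
\nabla S=\tfrac12\big(T[e,e,\cdot]-\E_{\Gamma_*}T[e,e,\cdot]\big).
\]
Let $U(e)$ be $\tilde L(\bar z+e)$ minus its Taylor polynomial of degree three. By the Cameron--Martin formula,
\[
\varpi:=\frac{d\tilde\Pi}{d\Gamma_*}\propto e^{-\Psi},\qquad \Psi=I_1(v)+S+U\quad\text{for some }v\in\Hs .
\]
We show that only $S$ matters.

If $z\in\cB(\rho)$, then \eqref{eq:der} and Proposition \ref{prop:key}(b) give $|\nabla U|_*\prec\sqrt n\,\eps^3$. For every $z$, we have $|\nabla U|_*\le n^2\|e\|^2$. Both $\tilde\Pi$ and $\Gamma_*$ give negligible mass to $\cB(\rho)^c$. For $\Gamma_*$ this follows from Dudley's bound and Gaussian concentration, since $\E e_t^2\le C\eps^2$ and $\E(e_t-e_u)^2\le C|t-u|$. Hence
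\begin{equation}\label{eq:U}
\E|\nabla U|_*^2\to0\qquad\text{under }\tilde\Pi\text{ and under }\Gamma_* .
\end{equation}

Point evaluations have norm at most $C\eps$. By \eqref{eq:mom} and polarization, the covariance functions of $\tilde\Pi$ and $\Gamma_*$ therefore differ by at most $C\delta\eps^2$. Integrating this difference against the measures $D^3\ell_i(\bar z)$ gives
\[
|\E_{\tilde\Pi}\nabla S|_*\prec\sqrt n\,\delta\eps^2\to0 .
\]
Integration by parts gives $\E_{\tilde\Pi}\nabla\Psi=-\E_{\tilde\Pi}e=0$. Consequently $|v|_*\to0$. With \eqref{eq:U} and the Poincar\'e inequality, we obtain constants $c_n$ such that
\[
\log\varpi=c_n-S+o(1)\qquad\text{in }\Gamma_*\text{-probability}.
\]

It remains to find $c_n$. By \eqref{eq:der} with exponents $4,4,2$,
\[
|T[e,e,\cdot]|_*^2\le C\sum_i(1+Y_i)^2m_i(e^4),
\]
and $\E e_t^4\le C\eps^4=C/n$ under both measures. So $\E_{\tilde\Pi}|\nabla\Psi|_*^2$ is bounded. By the Gaussian logarithmic Sobolev inequality, $\KL(\tilde\Pi\,|\,\Gamma_*)$ is bounded, and $\varpi$ is uniformly integrable under $\Gamma_*$. Now $\E_{\Gamma_*}\varpi=1$, and $S\to N(0,s^2)$ by Lemma \ref{lem:chaos}. This forces $c_n\to-s^2/2$. Therefore
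\[
\TV(\tilde\Pi,\Gamma_*)=\E_{\Gamma_*}(1-\varpi)_+\to2\Phi(s/2)-1 .
\]

\subsubsection*{Step 3. No Gaussian measure is closer}

We may assume that $s>0$. By the Feldman--H\'ajek theorem \cite{Bo}, a Gaussian measure $G$ is either singular to $\Gamma_*$, or has a density $M$ whose logarithm lies in the sum of the chaoses of order at most two. In the first case its distance from $\tilde\Pi$ is $1$. In the second, let $A=\{S<-s^2/2\}$ and $r>0$. With expectations under $\Gamma_*$,
\[
1-\TV(\tilde\Pi,G)=\E(\varpi\wedge M)\le\E[\varpi1_{A^c}]+\E[(M\wedge r)1_A]+\E(\varpi-r)_+ .
\]
The first term tends to $\Phi(-s/2)$ by Step 2. By Lemma \ref{lem:chaos}, uniformly in $G$,
\[
\E[(M\wedge r)1_A]=\int_0^r\Gamma_*\big(A\cap\{\log M>\log y\}\big)\,dy=\Gamma_*(A)\,\E(M\wedge r)+o(1)\le\Phi(-s/2)+o(1).
\]
The third term tends to zero as $r\to\infty$, uniformly in $n$. Thus $\liminf d_n\ge1-2\Phi(-s/2)$, and Theorem \ref{thm:main}(ii) is proved. \qed

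\subsection{Rough Case}

When $\gamma<1$ there is no Gaussian measure around which to expand. We use instead a symmetry shared by all Gaussian measures, the one behind P\'olya's characterization of the normal law.

\subsubsection*{Step 1. Skewness in each window}

By taking a countable union, it suffices to work on the event that $|b(Z_t)|\ge c$ on a fixed interval $[\alpha,\beta]\subset(0,1)$. Let $\psi\in C_c^\infty(0,1)$ be nonnegative and not zero, and put
\[
\varphi_j(t)=\eps\,\psi\big((t-\alpha)/h-j\big),\qquad 0\le j<p:=\lfloor(\beta-\alpha)/h\rfloor .
\]
Let $\varphi=\sum_jx_j\varphi_j$ with $\sum_jx_j^2=1$. Then $\int\varphi^2\le C\eps^2h$ and $\int\varphi'^2\le C\eps^2/h$. Interpolation and Assumption \ref{as:lower} give $|\varphi|_0^2\le C\eps^2h^{-\gamma}=C$. Also $\sum_im_i(\varphi^2)\le C\eps^2nh=C$. Hence, for all real $x_j$,
\begin{equation}\label{eq:bessel}
\Big|\sum_jx_j\varphi_j\Big|^2\le C\sum_jx_j^2 .
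\end{equation}

Let $y_j=\hat\varphi_j-\E_{\tilde\Pi}\hat\varphi_j$. We evaluate its third moment by \eqref{eq:mom}. The complement of $\cB(\rho_0)$ makes a negligible contribution. On $\cB(\rho_0)$,
\[
D^3W(z)[\varphi_j,\varphi_j,\varphi_j]=\sum_iD^3\ell_i(z)[\varphi_j,\varphi_j,\varphi_j],
\]
and only $O(nh)$ terms are nonzero. Replacing $z$ by $Z$ changes the sum by an amount $\prec nh\,\eps^4=\eps^2$. Replacing $\ell_i$ by $\bar\ell_i$ then changes it by a variable that, given $Z$, is centered and has standard deviation at most $C\sqrt{nh}\,\eps^3=C\eps^2$. By \eqref{eq:split}, what remains is
\[
\sum_i(qb)(Z_{t_i})\,\varphi_j(t_i)^3+o(\eps).
\]
This has the same sign for all $j$ and absolute value at least $c\,nh\,\eps^3=c\,\eps$. By Markov's inequality, outside an event whose probability tends to zero,
\begin{equation}\label{eq:skew}
\kappa:=\sum_j\E_{\tilde\Pi}y_j^3\qquad\text{satisfies}\qquad|\kappa|\ge cp\eps .
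\end{equation}

\subsubsection*{Step 2. Rotating three copies}

Put $S(z)=\kappa^{-1}\sum_j\hat\varphi_j(z)^3$. For $a\in\R^3$ with $\sum_ka_k=0$ and $\sum_ka_k^2=1$, and for three paths $z^1,z^2,z^3$, let $z^a=\sum_ka_kz^k$. Under $\tilde\Pi^{\otimes3}$, each $\hat\varphi_j(z^a)$ is centered and has a bounded fourth moment. Third cumulants add, and the Poincar\'e inequality tensorizes. So \eqref{eq:bessel} and \eqref{eq:skew} give
\[
\E S(z^a)=\sum_ka_k^3,\qquad \Var\,S(z^a)\le\frac C{\kappa^2}\sum_j\E\hat\varphi_j(z^a)^4\le\frac C{p\eps^2}\le Ch^{1-\gamma}\to0 .
\]
As $a$ varies, $\sum_ka_k^3$ takes every value in $[-6^{-1/2},6^{-1/2}]$. Fix an integer $r$. Choose $a^1,\dots,a^r$ that give distinct values, and disjoint open intervals $O_1,\dots,O_r$ around these values.

Let $G$ be any Gaussian measure and let $\vartheta=1-\TV(\tilde\Pi,G)$. The measure $(\tilde\Pi\wedge G)^{\otimes3}$ has mass $\vartheta^3$ and is dominated by both $\tilde\Pi^{\otimes3}$ and $G^{\otimes3}$. Hence, uniformly in $G$,
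\[
G^{\otimes3}\big(S(z^{a^l})\in O_l\big)\ge\vartheta^3-o(1),\qquad l=1,\dots,r .
\]
Under $G^{\otimes3}$, however, the law of $z^a$ does not depend on $a$. The $r$ probabilities on the left therefore add up to at most one, so $\vartheta^3\le1/r+o(1)$. Since $r$ is arbitrary, Theorem \ref{thm:main}(iii) follows. \qed

\subsection{Diffusion Volatility Models}\label{sec:diff}

Drifts have no effect on the limit, as the following lemma shows.

\begin{lemma}\label{lem:ac}
Let $P'\ll P$ be two laws of $(Z,X)$ on $E\times E$. Suppose that, under $P$, some functions of $(X_{t_0},\dots,X_{t_n})$ converge to $(Z,X)$ in probability. Then the corresponding conditional laws of $Z$ satisfy $\E_{P'}\TV(\Pi_n',\Pi_n)\to0$.
\end{lemma}

\begin{proof}
Let $M=dP'/dP$, and let $M_n$ be its conditional expectation under $P$ given the observations. By Bayes' formula, $2\E_{P'}\TV(\Pi'_n,\Pi_n)\le\E_P|M-M_n|$. The hypothesis shows that the right side tends to zero for bounded continuous functions in place of $M$. Such functions are dense in $L^1(P)$.
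\end{proof}

\begin{corollary}\label{cor:diff}
Let $B$ and $B'$ be independent Brownian motions of a filtration, let $X_0=0$, and let
\[
dX_t=\mu_t\,dt+\sqrt{V_t}\,dB_t,\qquad dV_t=\beta_t\,dt+g(V_t)\,dB'_t .
\]
Suppose that $V>0$ on $[0,1]$, that $g\in C^\infty(0,\infty)$ is positive, and that $\mu$ and $\beta$ are progressively measurable with $\int_0^1(\mu_t^2+\beta_t^2)\,dt<\infty$ a.s. Fix $v_0>0$, and suppose that $V_0$ equals $v_0$ or has a density. Then, for the conditional law of $Z_t=\int_{v_0}^{V_t}dv/g(v)$, we have $d_n\to2\Phi(s/2)-1$ in probability, where
\[
s^2=\frac1{72}\int_0^1\Big(3g'(V_t)-\frac{4g(V_t)}{V_t}\Big)^2dt .
\]
The limit is zero exactly when $g(v)$ is proportional to $v^{4/3}$ on the range of $V$.
\end{corollary}

\begin{proof}
We have $V=f(Z)$, where $f$ is defined on an open interval and $f'=g\circ f$. Thus $b(Z)=3g'(V)-4g(V)/V$. Let $\tilde B=B+\int\mu/\sqrt V\,dt$. By It\^o's formula, $(Z,\tilde B)$ is a planar Brownian motion plus a drift whose derivative is a.s.\ square integrable. Its law is therefore absolutely continuous with respect to that of the pair $(Z,B)$ in Theorem \ref{thm:main}(ii); see \cite[Chapter 7]{LS}.

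Let $I$ be a compact interval in the domain of $f$ such that $A=\{Z_t\in I\text{ for all }t\}$ has positive probability. Let $P_I$ be the model of Theorem \ref{thm:main}(ii) for a link that satisfies Assumption \ref{as:basic} and agrees with $f$ near $I$. Let $P$ be the true law. Since $X=\int\sqrt{f(Z)}\,d\tilde B$, the law $P(\cdot\,|\,A)$ is absolutely continuous with respect to $P_I$, as well as to $P$.

By Proposition \ref{prop:key}(a), the interpolated pilot estimates are uniformly consistent under every $P_I$, and hence under $P$. Two applications of Lemma \ref{lem:ac} show that, on $A$, the conditional laws under $P$ and $P_I$ merge in total variation. The limit from Theorem \ref{thm:main}(ii) thus holds on $A$. Finally, let $I$ increase to the domain of $f$.
\end{proof}

\begin{example}[Heston model]
Let $g(v)=\xi\sqrt v$ and assume the Feller condition. Rescaling time to $[0,T]$ gives $s^2=\frac{25}{288}\,\xi^2\int_0^Tdt/V_t$. For $\xi=0.5$ and $V$ near $0.04$, the values used in \cite{FL}, the limit of $d_n$ is about $0.08$ over one month and about $0.29$ over one year. More frequent sampling does not remove this error.
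\end{example}

\section{Efficient Simulation of the Volatility Path}\label{sec:sim}

\subsection{Kernel Smoothings}

Let $C_n$ be the covariance function of $\Gamma$. For a finite signed measure $\mu$ on $[0,1]$, we call the computation of
\[
(\cC\mu)_t=\int C_n(t,u)\,\mu(du)
\]
a \emph{kernel smoothing}. To explain the name, regard the $q_i$ as fixed and consider the linear model $y_i=m_i(Z)+q_i^{-1/2}\zeta_i$. The best estimator of $Z$ in this model is $\cC(\sum_iq_iy_im_i)$, and $\Gamma$ is the law of its error. So $\cC$ supplies the exactly optimal weights. In the Brownian case, their continuous counterpart $G_n$ has the limit \eqref{eq:green2}, which corresponds to the exponential kernel of \cite{FL} with the locally optimal bandwidth $(nq(Z_t))^{-1/2}$.

The algorithm needs two operations. The first is the gradient $\nabla W(z)=\cC(DW(z))$, where the measure $DW(z)$ is computed cell by cell from \eqref{eq:W}. The second is a draw from $\Gamma$, which is given by
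\[
Z'-\cC\Big(\sum_i\big(q_im_i(Z')+\sqrt{q_i}\,\zeta_i'\big)m_i\Big),
\]
with $Z'\sim P_Z$ and new standard normal variables $\zeta_i'$. Each operation takes one smoothing.

For $d\ge1$, let $\cP_d$ be the span of the functions $\theta^j\cos l\theta$ and $\theta^j\sin l\theta$ on $[0,\pi/2]$, with $0\le j,l\le d$. Since $\cP_d$ is finite-dimensional, we can fix nodes $\theta_a$ and a basis $\lambda_a$ such that $\lambda_a(\theta_{a'})=1_{\{a=a'\}}$. For a curve $y$ with values in $E$ or $\Hs$, put
\[
\cI_dy(\theta)=\sum_a\lambda_a(\theta)\,y(\theta_a),\qquad \cS y(\theta)=\int_0^\theta\sin(\theta-u)\,y(u)\,du,\qquad \Lambda_d=\sup_\theta\sum_a|\lambda_a(\theta)| .
\]
None of these objects depends on $n$ or on the data.

\subsubsection*{Iterative Algorithm}

The parameters are positive integers $d$, $k$ and $N$. Given $x,\xi\in E$, define
\begin{equation}\label{eq:picard}
z^0(\theta)=x\cos\theta+\xi\sin\theta,\qquad z^{j+1}=z^0-\cS\cI_d[\nabla W(z^j)],\qquad F(x,\xi)=z^k(\pi/2).
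\end{equation}
Only the values of these curves at the nodes and at $\pi/2$ have to be computed.
\begin{enumerate}
\item Compute the pilot estimates $\tilde z_i$, and draw $\xi_1,\dots,\xi_{k+1}$ independently from $\Gamma$.
\item Set $x_0=0$ and $x_l=F(x_{l-1},\xi_l)$ for $l=1,\dots,k$.
\item Return $x_k\cos\tau+\xi_{k+1}\sin\tau$, where $\tau=n^{-N-2}$.
\end{enumerate}
The algorithm uses $k+1$ draws from $P_Z$ and $k^2\dim\cP_d+k+1$ smoothings. Let $\hat\Pi_n$ be the law of its output given the data.

\begin{theorem}\label{thm:sim}
Let Assumptions \ref{as:basic} and \ref{as:upper} hold, with any $\gamma\in(0,2]$. For every $N$ there are integers $d$ and $k$, depending only on $\gamma$ and $N$, such that
\[
\Pb\big(\TV(\hat\Pi_n,\Pi_n)\le n^{-N}\big)\to1 .
\]
\end{theorem}

\begin{proof}
We fix an outcome in $\Omega_n$, so that expectations are over the simulation only. Put $N'=2N+3$. We use that $\delta\le\eps^{1/2}$, which is a negative power of $n$ determined by $\gamma$. We also use that $\cP_d\cP_{d'}\subset\cP_{d+d'}$, that $\cS\cP_d\subset\cP_{d+1}$, and that $\cS$ does not increase the supremum over $\theta$ of a norm.

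\medskip\noindent\textbf{Step 1. The exact flow is almost finite-dimensional.}
Let $x\sim\tilde\Pi$ and $\xi\sim\Gamma$ be independent, and let $z$ solve \eqref{eq:flow}. Thus $z=z^0-\cS y$ with $y=\nabla W(z)$. Put
\[
e_d=\inf_{w\in\cP_d\otimes\Hs}\ \sup_\theta|y(\theta)-w(\theta)| .
\]
Since $\nabla W$ is $\delta$-Lipschitz,
\begin{equation}\label{eq:crude}
e_d\le\sup_\theta|y|\le2\sup_\theta|\nabla W(z^0)|\le2n(1+\|x\|+\|\xi\|),
\end{equation}
and the last factor has bounded moments. We claim that $\E e_d\le n^{-N'}$ for some $d=d(\gamma,N)$.

Let $\check z=\cI_{d+1}z$. Since $\cI_{d+1}$ reproduces $z^0$ and every curve in $\cS(\cP_d\otimes\Hs)$, the difference $z-\check z$ takes values in $\Hs$, and
\[
\sup_\theta|z-\check z|\le(1+\Lambda_{d+1})e_d .
\]
By Lemma \ref{lem:lc}(c), $z$ has law $\tilde\Pi$ at each of the finitely many nodes. So, outside an event of negligible probability, it lies in $\cB(\rho_0)$ at all of them. Because $\sum_a\lambda_a=1$, we then have $\check z(\theta)\in\cB(\Lambda_{d+1}\rho_0)\subset\cB(\rho/2)$ for \emph{every} $\theta$.

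On this set $\tilde L=L$. Replace each $D\ell_i$ by its Taylor polynomial of degree $r\ge1$ at $\tilde z_i$. By \eqref{eq:der}, this changes $\nabla W(\check z(\theta))$ by an amount $\prec\sqrt n\,\eps^{r+1}$, and the result lies in $\cP_{r(d+1)}\otimes\Hs$. Therefore
\[
e_{r(d+1)}\le\delta(1+\Lambda_{d+1})\,e_d+\sqrt n\,\eps^r .
\]
Choose $r$ with $\sqrt n\,\eps^r\le n^{-N'-1}$. Starting from $d=1$ and \eqref{eq:crude}, apply this inequality $j$ times, where $n\,\eps^{j/2}\le n^{-N'-1}$. On the exceptional event, use \eqref{eq:crude} and the Cauchy--Schwarz inequality. This proves the claim. We fix the resulting $d$ and write $\Lambda=\Lambda_d$.

\medskip\noindent\textbf{Step 2. Coupling with a stationary chain.}
For the same $x$ and $\xi$, the iterates \eqref{eq:picard} satisfy
\[
\sup_\theta|z-z^{j+1}|\le(1+\Lambda)e_d+\Lambda\delta\sup_\theta|z-z^j| .
\]
By Step 1 and \eqref{eq:crude}, for $k$ large enough in terms of $\gamma$ and $N$,
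\begin{equation}\label{eq:local}
\E|z(\pi/2)-F(x,\xi)|\le Cn^{-N'} .
\end{equation}
Next, let $x$ and $x'$ be any two paths with $x-x'\in\Hs$. By induction on $j$, the corresponding curves $z^j$ differ by at most $2|x-x'|$. As $\cos(\pi/2)=0$, it follows that
\begin{equation}\label{eq:contr}
|F(x,\xi)-F(x',\xi)|\le2\Lambda\delta\,|x-x'| .
\end{equation}

Let $x_0^*\sim\tilde\Pi$ be independent of the $\xi_l$. Let $x_l^*$ be the value at $\pi/2$ of the exact flow started from $(x^*_{l-1},\xi_l)$. Then $x_l^*\sim\tilde\Pi$ for all $l$. Both $x_1-\xi_1$ and $x_1^*-\xi_1$ belong to $\Hs$, and, as in \eqref{eq:crude}, their expected norms are at most $Cn$. By \eqref{eq:local} and \eqref{eq:contr}, for $l\ge2$,
\[
\E|x_l-x_l^*|\le2\Lambda\delta\,\E|x_{l-1}-x_{l-1}^*|+Cn^{-N'} .
\]
After increasing $k$ if necessary, we get $\E|x_k-x_k^*|\le Cn^{-N'}$.

\medskip\noindent\textbf{Step 3. From the coupling to total variation.}
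Let $\Pi^*$ be the law of $x_k^*\cos\tau+\xi_{k+1}\sin\tau$. A translate of $\Gamma$ by $\varphi\in\Hs$ is within $|\varphi|$ of $\Gamma$ in total variation. Hence
\[
\TV(\hat\Pi_n,\Pi^*)\le\cot\tau\;\E|x_k-x_k^*|\le Cn^{-N-1}.
\]
To compare $\Pi^*$ with $\tilde\Pi$, we use the classical Gaussian rotation argument (see \cite{Le}). Let $\varrho=d\tilde\Pi/d\Gamma$. The density of $\Pi^*$ at $x$ is $\int\varrho(x\cos\tau+\xi\sin\tau)\,\Gamma(d\xi)$. Under $\Gamma^{\otimes2}$, the path $x\cos u+\xi\sin u$ and its derivative in $u$ are independent, each with law $\Gamma$. Differentiating in $u$ therefore gives
\[
2\,\TV(\Pi^*,\tilde\Pi)\le\tau\,\E_\Gamma|\nabla\varrho|=\tau\,\E_{\tilde\Pi}|\nabla W|\le Cn^{-N-1}.
\]
Since $\TV(\tilde\Pi,\Pi_n)$ is negligible, the theorem follows.
\end{proof}

\subsection{Computational Cost}

In the discrete model, the algorithm can be run on the vector of grid values alone. We count an exact arithmetic operation, an evaluation of a fixed scalar function, or a standard normal draw as one operation. For $K$ we take the uniform kernel.

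\begin{corollary}\label{cor:cost}
Consider the discrete model with $f(x)=ce^{\nu x}$, where $Z$ is an fBM with any $H\in(0,1)$. For each fixed $N$, the algorithm takes $O(n\log^2n)$ operations, and $O(n)$ if $H=1/2$. With probability tending to one, the law of its output is within $n^{-N}$ in total variation of the conditional law of $(Z_{t_0},\dots,Z_{t_{n-1}})$.
\end{corollary}

\begin{proof}
Delete the coordinate $Z_0=0$, and let $\Sigma$ be the covariance matrix of the others. Since $q$ is constant, $\cC=q^{-1}(I-(I+q\Sigma)^{-1})$. After differencing rows and columns, $I+q\Sigma$ becomes a positive definite Toeplitz matrix minus a matrix of rank one. A positive definite Toeplitz system can be solved in $O(n\log^2n)$ operations \cite{AG}, and the Sherman--Morrison formula handles the correction. An exact draw of fBM on the grid takes $O(n\log n)$ operations by circulant embedding \cite{PHJI}. All other steps take $O(n)$. If $H=1/2$, the differenced matrix is tridiagonal and the increments are independent.
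\end{proof}

\begin{remark}
A bound in total variation applies to all measurable functionals of the path at once. For instance, if data-dependent sets $A_n\subset E$ satisfy $\hat\Pi_n(A_n)=1-\alpha$, then $\Pb(Z\in A_n)=\E\,\Pi_n(A_n)\to1-\alpha$. This covers simultaneous bands, as well as intervals for the maximum of the volatility or for its occupation times, with no undersmoothing. The coverage is with respect to the joint law of prices and volatility in the given model.
\end{remark}

\appendix
\section{Proofs}

\subsubsection*{Proof of Lemma \ref{lem:lc}}

Let $(v_j)$ be an orthonormal basis of $\Hs$, and put $P_kz=\sum_{j\le k}\hat v_j(z)v_j$. Then $P_kz\to z$ in $E$ for $\Gamma$-almost every $z$. The quadratic part of $W_1$ is continuous on $E$, hence of trace class on $\Hs$, and its Hessian has norm at most $1/4$. So $e^{-W\circ P_k}$ is bounded in $L^2(\Gamma)$ and converges to $e^{-W}$ in $L^{3/2}(\Gamma)$.

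The measure $\tilde\Pi_k\propto e^{-W\circ P_k}\Gamma$ is the product of a Gaussian measure and a law on $\R^k$ whose potential has Hessian at least $3/4$. By Caffarelli's contraction theorem \cite{Ca}, such a law is the image of the standard normal law under a $\sqrt{4/3}$-Lipschitz map. For $\tilde\Pi_k$, part (a) therefore follows from the Gaussian Poincar\'e, logarithmic Sobolev, concentration and isoperimetric inequalities \cite{Le}. It passes to the limit $k\to\infty$. Part (b) is Gaussian integration by parts applied to $Fe^{-W}$.

In (c), the difference between $z$ and $x\cos\theta+\xi\sin\theta$ is the fixed point of a contraction of $C([0,\pi/2];\Hs)$. Let $z_k$ be the solution for $W\circ P_k$. It is a Hamiltonian flow in the first $k$ coordinates and a rotation in the others. By Liouville's theorem and conservation of energy, $z_k(\theta)\sim\tilde\Pi_k$ when $(x,\xi)\sim\tilde\Pi_k\otimes\Gamma$. Moreover, for $\Gamma^{\otimes2}$-almost every $(x,\xi)$,
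\[
\sup_\theta|z_k-z|\le\frac43\int_0^{\pi/2}\big|P_k\nabla W(P_kz(u))-\nabla W(z(u))\big|\,du\to0 .
\]
Since $\tilde\Pi_k\to\tilde\Pi$ in total variation, (c) follows. \qed

\subsubsection*{Proof of Proposition \ref{prop:key}}

\textbf{(a)} The normalized weights in $\hat\sigma_i^2$ are at most $C\eps^2$. By Bernstein's inequality, Dudley's bound and Gaussian concentration, the following hold outside an event of probability at most $\exp(-c\log^{3/2}n)$:
\begin{itemize}
\item each of the $n$ weighted averages of the $\zeta_j^2$ is within $\eps\log^{3/4}n$ of $1$;
\item $|Z_t-Z_u|\le\eps\log^{3/4}n$ whenever $|t-u|\le3h$.
\end{itemize}
The intermediate value theorem then gives $\hat\sigma_i^2=f(Z_{u_i})(1+\eta_i)$, with $|u_i-t_i|\le2h$ and $|\eta_i|\le\eps\log^{3/4}n$.

Let $\mathcal G_n$ be the event that all the $\hat\sigma_i^2$ lie in $f([-R-1,R+1])$. Outside the exceptional event, $\|Z\|\le R$ implies $\mathcal G_n$. In turn, $\mathcal G_n$ implies $Z\in\cB(\rho_0)$, because $f^{-1}$ is locally Lipschitz. Since $\mathcal G_n$ is determined by the observations,
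\[
\E\big[1_{\mathcal G_n}\Pi_n(\cB(\rho_0)^c)\big]=\Pb\big(\mathcal G_n,\ Z\notin\cB(\rho_0)\big)\le\exp(-c\log^{3/2}n).
\]
By Markov's inequality, we may therefore require on $\Omega_n$ that $\mathcal G_n$ holds, that $Z\in\cB(\rho_0)$, and that
\begin{equation}\label{eq:tube}
\Pi_n(\cB(\rho_0)^c)\le\eta:=\exp(-\log^{5/4}n).
\end{equation}
The bounds on the $Y_i$ follow from $Y_i\le C\zeta_i^2$.

\medskip\noindent\textbf{(b)} In the continuous model, Assumption \ref{as:upper} gives
\[
\sum_i\big(m_i(\varphi^2)-m_i(\varphi)^2\big)\le n^2\int_0^{1/n}\!\!\int_0^{1-u}(\varphi_{x+u}-\varphi_x)^2dx\,du\le c_0|\varphi|_0^2 .
\]
In the discrete model the left side is zero. Since $c\le q_i\le C$, the norm $|\cdot|$ is equivalent, uniformly in $n$, to the deterministic norm given by $|\varphi|_n^2=|\varphi|_0^2+\sum_im_i(\varphi^2)$. Comparing $\varphi_t$ with the average of $m_i(\varphi)$ over $\lceil nh\rceil$ adjacent cells, we get
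\[
|\varphi_t|\le Ch^{\gamma/2}|\varphi|_0+(nh)^{-1/2}\Big(\sum_im_i(\varphi^2)\Big)^{1/2}\le C\eps|\varphi|_n .
\]

\medskip\noindent\textbf{(c)} At points within $2\rho$ of $\tilde z_i$, Taylor's formula shows that the derivative of order $k\le3$ of $\ell_i-\ell_i^{(2)}$ obeys \eqref{eq:der} with an extra factor $C\rho^{3-k}$. The $k$th derivative of $x\mapsto\rho\chi(x/\rho)$ is $O(\rho^{1-k})$. By the chain rule,
\[
|D\cR(z)[\varphi]|\prec\eps^2\sum_im_i(|\varphi|),\qquad |D^2\cR(z)[\varphi,\varphi]|\prec\eps\sum_im_i(\varphi^2),\qquad |D^3\cR(z)[\varphi,\varphi,\varphi]|\prec n\|\varphi\|^3 .
\]
Also $|D(W-\cR)(z)[\varphi]|\prec(1+\|z\|)\sum_im_i(|\varphi|)$, and $\sum_im_i(|\varphi|)\le C\sqrt n\,|\varphi|$ by (b). It remains to bound the constant Hessian of $W-\cR$, which is
\[
\sum_i\big[D^2\ell_i(\tilde z_i)-D^2\ell_i(Z)\big]+\sum_i\big[D^2\bar\ell_i(Z)-q_i\,m_i\otimes m_i\big]+\sum_iD^2(\ell_i-\bar\ell_i)(Z).
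\]
The first sum has norm $\prec\eps$, by \eqref{eq:der}, (a) and (b). So has the second, since
\[
D^2\bar\ell_i(Z)[\varphi,\varphi]=\frac{m_i(f'(Z)\varphi)^2}{2A_i(Z)^2}.
\]

For the third sum, we condition on $Z$ and represent bilinear forms as operators on $(\Hs,|\cdot|_n)$. Let $M_i$ be the operator of the form $m_i(\varphi^2)$. Then $\sum_iM_i\le I$ and $\|M_i\|_{\rm op}\le\operatorname{tr}M_i\le C\eps^2$. By \eqref{eq:split}, the third sum is $\sum_i(\zeta_i^2-1)N_i$, where $N_i$ depends only on $Z$ and $-CM_i\le N_i\le CM_i$. Thus $N_i=M_i^{1/2}O_iM_i^{1/2}$ with $\|O_i\|_{\rm op}\le C$, and $N_i^2\le C\eps^2M_i$.

The noncommutative Khintchine inequality \cite{LP,Bu} states that, for independent random signs $\epsilon_i$, self-adjoint operators $N_i'$ and the Schatten norm of even order $r$,
\[
\E\Big\|\sum_i\epsilon_iN_i'\Big\|_r\le C\sqrt r\,\Big\|\Big(\sum_iN_i'^2\Big)^{1/2}\Big\|_r .
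\]
We apply it after symmetrization, with $r=2\lceil\log n\rceil$. Since $\operatorname{tr}(\sum_iM_i)^{r/2}\le Cn$,
\[
\E\Big[\Big\|\sum_i(\zeta_i^2-1)N_i\Big\|_{\rm op}\,\Big|\,Z\Big]\le C\sqrt r\,\eps\,(Cn)^{1/r}\,\E\max_i|\zeta_i^2-1|\le C\eps\log^{3/2}n .
\]
We may therefore require on $\Omega_n$ that this norm is at most $\eps\log^2n$.

\medskip\noindent\textbf{(d)} By (c), Lemma \ref{lem:lc} applies. Write $\tilde\Pi(\cB(\rho_0))=\Phi(x)$. This is positive, by \eqref{eq:tube} and the equivalence of $\tilde\Pi$ and $\Pi_n$. By (b), $\cB(\rho_0)+\{|\varphi|\le2\}\subset\cB(\rho)$. On $\cB(\rho)$ the two measures are proportional. The isoperimetric inequality and \eqref{eq:tube} thus give
\[
\frac{\Phi(x+1)}{\Phi(x)}\le\frac{\tilde\Pi(\cB(\rho))}{\tilde\Pi(\cB(\rho_0))}=\frac{\Pi_n(\cB(\rho))}{\Pi_n(\cB(\rho_0))}\le\frac1{1-\eta}.
\]
For every $x$ we have $\Phi(x+1)/\Phi(x)-1\ge c(1-\Phi(x))$, with an absolute constant $c$. Hence $\tilde\Pi(\cB(\rho_0)^c)\le C\eta$, and so $\TV(\tilde\Pi,\Pi_n)\le C\eta$.

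Finally, $z\mapsto\max_i\sup_{J_i}|z-\tilde z_i|$ is convex and $C\eps$-Lipschitz, and its median under $\tilde\Pi$ is at most $\rho_0$. Concentration and Jensen's inequality give the last two assertions. \qed

\subsubsection*{Proof of Lemma \ref{lem:chaos}}

We follow the method of Nualart and Ortiz-Latorre \cite{NO}; for general results on asymptotic independence, see Nourdin and Rosi\'nski \cite{NR}. We may assume that $\E Q^2=1$. Then $Q=a_0+I_1(a_1)+I_2(a_2)$, where $a_1$ and $a_2$ have norm at most one.

Regard $T_n$ as an operator from the Hilbert space to its tensor square. Its operator norm is $\|T_n\|_\flat$. Hence the contractions $T_n\otimes_1a_1$, $T_n\otimes_1a_2$ and $T_n\otimes_2a_2$ have norm at most $\|T_n\|_\flat$. Likewise, $T_n\otimes_1T_n$ and $T_n\otimes_2T_n$ have norm at most $\|T_n\|_\flat\|T_n\|_{\HS}$. Also $\E|\nabla S_n|^2=\|T_n\|^2_{\HS}/2$. The product formula for multiple integrals now gives
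\[
\tfrac13|\nabla S_n|^2\to s^2,\qquad \langle\nabla S_n,\nabla Q\rangle\to0\qquad\text{in }L^2,\text{ uniformly in }Q .
\]
Fix $v\in\R$ and let $\phi(u)=\E e^{iuS_n+ivQ}$. Since $\E[S_nF]=\frac13\E\langle\nabla S_n,\nabla F\rangle$,
\[
\phi'(u)=-\tfrac13\E\big[\big(u|\nabla S_n|^2+v\langle\nabla S_n,\nabla Q\rangle\big)e^{iuS_n+ivQ}\big]=-us^2\phi(u)+o(1),
\]
locally uniformly in $u$. So $\phi(u)=e^{-u^2s^2/2}\phi(0)+o(1)$.

Consequently, for any sequence $Q_n$ with $\E Q_n^2=1$, each limit point $(S_\infty,Q_\infty)$ of the tight sequence $(S_n,Q_n)$ has independent components, and $S_\infty\sim N(0,s^2)$. The Carbery--Wright inequality \cite{CW} states that $\Pb(|Q|\le y)\le C\sqrt y$, with an absolute constant, for Gaussian polynomials of degree at most two with $\E Q^2=1$. Thus $Q_\infty$ has no atom at $0$. If $s>0$, then $S_\infty$ has no atom at $x$ either, and the second assertion follows. \qed

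\end{document}
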